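# Solver Complexity Analysis of a One-Shot Trust-Region Method for Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraldi and Kouri proved local convergence rates for a trust-region method that minimizes the sum of a smooth nonconvex function and a nonsmooth convex function in Hilbert space. Their rates require exact gradients. When the smooth term is governed by a PDE, gradients are inexact and the relevant cost is the number of PDE solver steps. We introduce a trust-region method that performs one inexact state and adjoint sweep per iteration and stores the result in a Galerkin model. We assume a strongly monotone state equation, a bounded feasible set, and compactness conditions.

If a proximal Polyak–Łojasiewicz inequality holds at the limit, then the entire optimization asymptotically takes no more solver steps than the solver's rate prescribes for *one* state and adjoint solve. For finitely many variables, analytic data and a continuous semialgebraic nonsmooth term, it takes at most an explicit multiple of that number, however degenerate the limit is. Work on the reduced models is not counted.

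**Keywords:** Nonsmooth Optimization, Nonconvex Optimization, Trust Region, Inexact Gradients, One-Shot Methods, Model Reduction

**MSC Classification:** 49M37, 49M41, 65K10, 90C26, 90C30

## 1 Introduction

We study the cost of solving

$$\min_{x\in X}\ F(x):=f(x)+\phi(x), \tag{1}$$

where $X$ is a real Hilbert space, $\phi$ is convex with bounded domain, and $f$ is smooth and possibly nonconvex. Our interest is in problems governed by a partial differential equation (PDE), for which $\nabla f$ requires a state and an adjoint solve.

The trust-region method of Baraldi and Kouri [1] converges when these solves are inexact. It has since been combined with inexact proximity operators [3] and adaptive finite elements [4]. Its local rates [2], however, need exact gradients and locally strongly convex models, and the authors identify the first requirement as a serious obstacle. A rate per iteration also says little about the work done by the PDE solver. If the solver reduces the error by a factor $q$ per step, then one simulation to accuracy $\varepsilon$ takes about

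$$N_{\rm sim}(\varepsilon):=\frac{\log(1/\varepsilon)}{\log(1/q)} \tag{2}$$

steps. We ask for the number $N(\varepsilon)$ of steps needed for optimization, counting a state step and an adjoint step together as one.

This question motivates one-shot methods, which interleave solver steps with design updates. The asymptotic ratio $N/N_{\rm sim}$ is called the *retardation factor*, and keeping it bounded is the aim of the work of Griewank and collaborators [5–7]. Convergence has also been analyzed for nonsmooth problems [8] and linear inverse problems [9]. The linear rates known to us in this literature require second-order growth. They depend on the conditioning of the optimization problem, or on an accurate approximation of the reduced Hessian.

A second line of work uses Galerkin models, built from states and adjoints, inside adaptive or trust-region methods [10–13]. These papers prove convergence but do not bound the number of solver steps. Superlinear rates are known for a related subspace method in eigenvalue optimization, with exact eigenvectors at nondegenerate solutions [14]. They are also known for proximal Newton methods with exact gradients under Hölderian error bounds [15].

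We combine the two approaches. For a strongly monotone state equation, and under the compactness assumptions P3–P4 below, we prove the following from any starting point.

1. Suppose a proximal Polyak–Łojasiewicz inequality holds at the limit. Then $N(\varepsilon)\le(1+o(1))N_{\rm sim}(\varepsilon)$. The leading term does not depend on the conditioning of (1), and neither strict complementarity nor an isolated solution is needed. For symmetric linear equations whose operators form a relatively compact family, one solver step per iteration suffices. For general equations we require polynomial compactness and let the sweeps grow slowly.
2. Suppose $\dim X<\infty$, the data are analytic, and $\phi$ is semialgebraic and continuous on a compact domain. Then $N(\varepsilon)=O(N_{\rm sim}(\varepsilon))$ with no growth or second-order assumption. The retardation factor is bounded explicitly in terms of $\dim X$ and the Łojasiewicz exponent.

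With growing sweeps, the iterates also converge r-superlinearly, although no gradient is computed exactly. Under a global Polyak–Łojasiewicz inequality and polynomial compactness, we obtain a nonasymptotic bound that is independent of dimension.

The method differs from that of [1] because it has no ratio test. It needs access to Galerkin projections, which the methods in [5–9] do not. The reduced subproblems are not counted, and they can require many inner iterations near a degenerate point.

Several ingredients are borrowed. Enrichment by solver corrections goes back to Davidson [16] and to subspace recycling [17]. Null steps come from bundle methods [18], and our decrease condition is modeled on [19]. Determinants are used as potentials for quasi-Newton updates in [20] and for greedy reduced bases in [21]. Our main tool, Lemma 6, uses a determinant to show that sweeps made at *different* points accumulate almost as if they were made at one point.

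Section 2 states the assumptions and Section 3 the algorithm. Section 4 shows how to compute trial steps and sweeps. Section 5 contains the main results.

## 2 Notation and Problem Assumptions

Let $D:=\operatorname{dom}\phi$ and fix $r>0$. For $x\in D$ and $g\in X$, define

$$\psi(x,g):=\Big(\frac2r\max_{z\in X}\Big\{\phi(x)-\phi(z)-\langle g,z-x\rangle-\frac1{2r}\|z-x\|^2\Big\}\Big)^{1/2}. \tag{3}$$

The maximizer is $\operatorname{Prox}_{r\phi}(x-rg)$. Our criticality measure is $\psi(x):=\psi(x,\nabla f(x))$, as in [22]. The measure used in [2] is $h(x):=r^{-1}\|x-\operatorname{Prox}_{r\phi}(x-r\nabla f(x))\|$.

We use one constant $\kappa\ge1$ in all assumptions. The letter $C$ denotes constants that do not depend on the iteration, the level, or the parameter $\lambda$ of Section 5.

**P1** *The function $\phi$ is proper, closed and convex, and $D$ is bounded.*

**P2** *The function $f$ is differentiable on an open set containing $D$, and $\nabla f$ is $L$-Lipschitz on $D$.*

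**P3** *There are a Hilbert space $Y$ and a map $w:D\to Y$ whose secant set*
$$\mathcal S:=\{(w(x)-w(z))/\|x-z\| \mid x,z\in D,\ x\ne z\}$$
*is relatively compact.*

**P4** *Every sequence in $D$ along which $\psi\to0$ has a strongly convergent subsequence.*

In applications, $w(x)$ is the state–adjoint pair. Assumptions P1–P3 imply that $F$ is bounded below and that $w(D)$ is relatively compact.

Let $n(t)$ be the least dimension of a subspace that is within distance $t$ of every element of $\mathcal S$. By *polynomial compactness* we mean that $n(t)\le\kappa t^{-\sigma}$ for some $\sigma>0$. This holds, for example, if $Y$ has the $H^1$ norm on a bounded Lipschitz domain and $w$ is Lipschitz into $H^2$. Assumption P3 also holds if $\dim X<\infty$ and $w$ is $C^1$ near the closure of $D$.

Assumption P4 is automatic if $\dim X<\infty$. It also holds if $\nabla f-\alpha I$ has relatively compact range on $D$ for some $\alpha>0$, as is usual in optimal control. Indeed, $\psi(x)\to0$ implies $h(x)\to0$ by Lemma 1 below, and hence $x-\operatorname{Prox}_{\phi/\alpha}(x-\alpha^{-1}\nabla f(x))\to0$.

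**Lemma 1** *Let P1–P2 hold, $x,z\in D$ and $g,g'\in X$. Then:*

*(a) $\|x-\operatorname{Prox}_{r\phi}(x-rg)\|\le r\psi(x,g)$. In particular $h\le\psi$, and $\psi(x)=0$ exactly when $x$ is critical.*

*(b) $\psi(x,g')\le\psi(x,g)+2\|g-g'\|$.*

*(c) $F(x)-F(z)\le\frac r2\psi(x)^2+\frac12(L+r^{-1})\|z-x\|^2$.*

*Proof* The function maximized in (3) is $r^{-1}$-strongly concave and vanishes at $x$, which gives (a). Inserting the maximizer for $g'$ into the problem for $g$ and using (a) gives
$$\psi(x,g')^2\le\psi(x,g)^2+2\|g-g'\|\psi(x,g'),$$
which implies (b). For (c), combine (3) with $f(x)-f(z)\le-\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2$. □

We say that $F$ has *exponent* $\beta\in(0,1]$ at a critical point $\bar x$ if

$$F(x)-F(\bar x)\le C\psi(x)^{1+\beta} \tag{4}$$

for all $x\in D$ such that $\|x-\bar x\|$ and $\psi(x)$ are sufficiently small. The case $\beta=1$ is the local proximal Polyak–Łojasiewicz inequality.

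**Lemma 2** *Let P1–P2 hold and let $\bar x$ be critical.*

*(a) Suppose every $x\in D$ near $\bar x$ is within $Ch(x)$ of a critical point with value $F(\bar x)$. Then $F$ has exponent $1$ at $\bar x$.*

*(b) Suppose $\dim X<\infty$, $D$ is closed, $f$ is analytic near $D$, and $\phi$ is semialgebraic and continuous on $D$. Then $F$ has some exponent at $\bar x$.*

*Proof* Part (a) follows from Lemma 1(a) and (c).

In (b), $F$ is subanalytic and continuous on its closed domain. For such functions, [23, Th. 3.1] provides $\vartheta<1$ with $|F(z)-F(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial F(z))$ near the critical point $\bar x$. We may take $\vartheta\ge1/2$. For $z=\operatorname{Prox}_{r\phi}(x-r\nabla f(x))$, the vector $r^{-1}(x-z)+\nabla f(z)-\nabla f(x)$ lies in $\partial F(z)$ and has norm at most $(1+rL)\psi(x)$. Lemma 1 now gives (4) with $\beta=1/\vartheta-1$. □

By [2, Lem. 2], part (a) includes the case in which $f$ is strongly convex near $\bar x$.

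Iteration $k$ uses a model $f_k$ and a closed subspace $V_k\subseteq Y$, with $V_k\subseteq V_{k+1}$. We write
$$\delta_k(x):=\operatorname{dist}(w(x),V_k),\qquad m_k:=f_k+\phi,\qquad \psi_k(x):=\psi(x,\nabla f_k(x)).$$

**M1** *Each $f_k$ satisfies P2.*

**M2** *For all $k$ and $x\in D$,*
$$\|\nabla f_k(x)-\nabla f(x)\|\le\kappa\delta_k(x),\qquad |f_k(x)-f(x)|\le\kappa\delta_k(x)^2.$$

The main example is the following *Galerkin setting*. Let $U$ be a Hilbert space and $O\supseteq D$ an open set. Let $E:U\times O\to U^*$ and $H:U\times O\to\mathbb R$ be $C^1$. Assume that $E$, $E'$ and $H'$ are bounded and Lipschitz on $B\times D$ for each bounded $B\subset U$. Assume also that $E(\cdot,x)$ is strongly monotone, uniformly in $x\in O$.

For a closed subspace $W\subseteq U$, define $u_W,p_W\in W$ by

$$\langle E(u_W,x),v\rangle=0,\qquad \langle E_u(u_W,x)v,p_W\rangle=-\langle H_u(u_W,x),v\rangle\qquad\forall v\in W,$$

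and set $f_W(x):=H(u_W,x)$. We drop the subscript when $W=U$. Finally, let $Y=U\times U$, $w=(u,p)$, $V_k=W_k\times W_k$ and $f_k=f_{W_k}$. The next lemma collects standard estimates, cf. [12].

**Lemma 3** *In the Galerkin setting, P2, M1 and M2 hold, and*
$$\|(u_W,p_W)-w(x)\|\le C\operatorname{dist}(w(x),W\times W). \tag{5}$$
*The constants do not depend on $W$ or on $x\in D$.*

*Proof* Strong monotonicity makes both equations uniquely solvable. It also makes $u_W$ and $p_W$ bounded and Lipschitz on $D$, uniformly in $W$. Since $\nabla f_W=H_x(u_W,x)+E_x(u_W,x)^*p_W$, P2 and M1 follow.

Céa's lemma gives $\|u-u_W\|\le C\operatorname{dist}(u,W)$ and $\|p-p_W\|\le C(\operatorname{dist}(p,W)+\|u-u_W\|)$. This proves (5) and the gradient estimate.

The function $\mathcal L(v):=H(v,x)+\langle E(v,x),p\rangle$ satisfies $\mathcal L(u)=f(x)$ and $\mathcal L'(u)=0$. Hence $|\mathcal L(u_W)-f(x)|\le C\|u_W-u\|^2$. Moreover,
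$$\mathcal L(u_W)-f_W(x)=\langle E(u_W,x)-E(u,x),\,p-p_W\rangle.$$
The value estimate now follows from (5). □

## 3 Trust-Region Algorithm

The algorithm passes through *levels* $j=0,1,\dots$ with prescribed tolerances $1\ge\varepsilon_0>\varepsilon_1>\cdots>0$. Set $\tau_j:=\varepsilon_{j+1}/\varepsilon_j$ and $\ell_j:=\log(1/\varepsilon_j)$.

**A1** *The sequence $\{\tau_j\}$ is nonincreasing, and $\log\tau_{j+1}/\log\tau_j\to1$.*

A constant sequence is allowed. Since $\ell_j\ge\sum_{i<j}\log(1/\tau_i)$, A1 implies

$$\log(1/\tau_j)=o(\ell_j),\qquad \ell_{j+1}/\ell_j\to1,\qquad \ell_j\ge j\log(1/\tau_0). \tag{6}$$

An iteration $k$ on level $j$ first computes a trial point $x_k^+=x_k+s_k\in D$ with the following two properties.

**A2** *$\|s_k\|\le\Delta_k$ and $m_k(x_k)-m_k(x_k^+)\ge\kappa_{\rm fcd}\,\varepsilon_j\|s_k\|$, for a fixed $\kappa_{\rm fcd}>0$.*

**A3** *Either $\|s_k\|=\Delta_k$ or $\psi_k(x_k^+)\le\varepsilon_j$.*

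It then performs one *sweep* at $x_k^+$, which returns an error indicator $\xi_k$ and the space $V_{k+1}$.

**A4** *$\kappa^{-1}\delta_k(x_k^+)\le\xi_k\le\kappa\delta_k(x_k^+)$.*

Solvers often contract in an energy norm that depends on $x$. We therefore fix a continuous map $T$ from $D$ to the bounded self-adjoint operators on $Y$. We require its values to be uniformly positive definite and to form a relatively compact set in the operator norm. Let $\operatorname{dist}_x$ denote distance in the norm $\langle T(x)\cdot,\cdot\rangle^{1/2}$. The simplest choice is $T\equiv I$.

**A5** *There are numbers $\rho_j$, with $\tau_j\le\rho_j\le\bar\rho<1$, such that every iteration $k$ on level $j$ satisfies*
$$\operatorname{dist}_{x_k^+}(w(x_k^+),V_{k+1})\le\rho_j\operatorname{dist}_{x_k^+}(w(x_k^+),V_k).$$

**Algorithm 1** One-Shot Trust-Region Algorithm

**Require:** $x_1\in D$, $\Delta_1>0$, a space $V_1$, and tolerances satisfying A1. Set $j\leftarrow0$.

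For $k=1,2,\dots$:

1. **Step computation.** Compute $x_k^+$ satisfying A2 and A3.
2. **Sweep.** Compute $\xi_k$ and $V_{k+1}$ satisfying A4 and A5.
3. **Acceptance and radius update.**
   - *Null step.* If $\xi_k>\varepsilon_j$, set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k$.
   - *Expansion.* Otherwise, if $\psi_k(x_k^+)>\varepsilon_j$, set $x_{k+1}=x_k^+$ and $\Delta_{k+1}=\Delta_k/\tau_j$.
   - *Level step.* Otherwise, set $z_j=x_{k+1}=x_k^+$ and $\Delta_{k+1}=\tau_j\Delta_k$, and then $j\leftarrow j+1$.

The algorithm uses no values of $f$, and it does not need to know $\kappa$ or $\beta$.

The cost of a linearly convergent solver is proportional to the logarithm of the error reduction. If level $j$ has $I_j$ iterations, we therefore define the *work* up to level $J$ by

$$\mathcal W_J:=\sum_{j=0}^J I_j\log(1/\rho_j),\qquad \mathcal W_{-1}:=0.$$

One simulation to accuracy $\varepsilon_J$ has work $\ell_J+O(1)$. The retardation factor is thus $\limsup_J\mathcal W_J/\ell_J$.

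## 4 Trial Step and Sweep Computation

Any subproblem solver that delivers A2 and A3 may be used. The next lemma shows that proximal gradient steps on the model suffice.

**Lemma 4** *Under P1 and M1, finitely many damped proximal gradient steps on $m_k$ produce a point satisfying A2 and A3 with $\kappa_{\rm fcd}=1/2$.*

*Proof* Let $y_0=x_k$ and $\bar\alpha=\min\{1,1/(rL)\}$. While $\psi_k(y_i)>\varepsilon_j$ and $\|y_i-x_k\|<\Delta_k$, set
$$y_{i+1}=y_i+\alpha_i\big(\operatorname{Prox}_{r\phi}(y_i-r\nabla f_k(y_i))-y_i\big).$$
Here $\alpha_i$ is the largest number in $(0,\bar\alpha]$ that keeps $y_{i+1}$ in the trust region. Convexity of $\phi$, M1 and Lemma 1(a) give
$$m_k(y_i)-m_k(y_{i+1})\ge\tfrac12\alpha_ir\,\psi_k(y_i)^2\ge\tfrac12\varepsilon_j\|y_{i+1}-y_i\|.$$
A step with $\alpha_i<\bar\alpha$ ends the loop. Every other step lowers $m_k$ by at least $\bar\alpha r\varepsilon_j^2/2$. Since $m_k$ is bounded below, the loop ends, and its last point satisfies A3. Summing the displayed inequality gives A2. □

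In the Galerkin setting, a *$q$-sweep* at $x=x_k^+$, with $q<1$ and $W=W_k$, proceeds as follows. The state solver starts from $u_W$, reduces its error by a factor $q$, and returns $\hat u$. The adjoint solver is applied to the adjoint equation linearized at $\hat u$. It starts from $p_W$, reduces the error for that equation by a factor $q$, and returns $\hat p$. We set

$$W_{k+1}=W_k+\operatorname{span}\{\hat u,\hat p\},\qquad \xi_k=\|(\hat u,\hat p)-(u_W,p_W)\|.$$

The indicator is thus a by-product of the sweep.

**Lemma 5** *Consider the Galerkin setting.*

*(a) There is $C_*\ge1$ such that $q$-sweeps with $C_*q\le\bar\rho<1$ satisfy A4, and contract as in A5 with $T\equiv I$ and factor $C_*q$.*

*(b) Let $E(u,x)=A(x)u-b(x)$, where each $A(x)$ is symmetric and $A(D)$ is relatively compact in the operator norm. Suppose $q$ is measured in the energy norm of $A(x)$. Then, for every $\rho\in(q,1)$, $q$-sweeps satisfy A4 and contract as in A5 with factor $\rho$, for suitable $\kappa$ and $T$.*

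*Proof* Let $p[v]$ solve the adjoint equation linearized at $v$. On bounded sets, $\|p[v]-p\|\le C\|v-u\|$. Therefore

$$\|\hat u-u\|\le q\|u_W-u\|,\qquad \|\hat p-p\|\le q\|p_W-p\|+Cq\|u_W-u\|. \tag{7}$$

By (5), $\|(\hat u,\hat p)-w\|\le C_*q\,\delta_k(x)$. This gives the contraction in (a), since $(\hat u,\hat p)\in V_{k+1}$. The triangle inequality gives $(1-\bar\rho)\delta_k(x)\le\xi_k\le C\delta_k(x)$.

For (b), use the energy norm, and let $d_u$ and $d_p$ be the distances of $u$ and $p$ from $W$. The vectors $u_W$ and $p_W$ are the orthogonal projections of $u$ and $p[u_W]$ onto $W$. Thus (7) gives
$$\|\hat u-u\|\le qd_u,\qquad \|\hat p-p\|\le qd_p+Cd_u.$$
Identify $U^*$ with $U$ and take $T(x)=\operatorname{diag}(A(x),\omega^2A(x))$. The contraction factor is then at most $q+C\omega$, which is below $\rho$ for small $\omega>0$. Assumption A4 follows as in (a), by equivalence of norms. □

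## 5 Convergence Analysis

Throughout this section, P1–P4, M1–M2 and A1–A5 hold. We begin with global convergence.

**Theorem 1** *Every level ends after finitely many iterations. If iteration $k$ ends level $j$, then*
$$\psi(z_j)\le(1+2\kappa^2)\varepsilon_j,\qquad \delta_k(z_j)\le\kappa\varepsilon_j.$$

*Proof* An expansion requires $\Delta_k=\|s_k\|\le\operatorname{diam}D$, so each level has finitely many expansions.

Suppose level $j$ has infinitely many null steps. Along a subsequence of them, $w(x_k^+)\to v$ and $T(x_k^+)\to T_*$. In the norm induced by $T_*$, the distances from $v$ to $V_k$ decrease to a limit $t$. Passing to the limit in A5 gives $t\le\rho_jt$, so $t=0$. Then $\xi_k\to0$ along the subsequence by A4, which contradicts $\xi_k>\varepsilon_j$.

The two estimates follow from A4, M2 and Lemma 1(b). □

The next result gives strong convergence. It also confines the rejected trial points, which matters because sweeps are spent on them too.

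**Theorem 2** *The sequence $\{z_j\}$ has a strong accumulation point $\bar x$, and every such point is critical. Suppose $F$ has exponent $\beta$ at $\bar x$. Then $x_k\to\bar x$ and $x_k^+\to\bar x$, and every iteration $k$ on level $j$ satisfies*

$$\|x_k-\bar x\|+\|x_k^+-\bar x\|+\Delta_k\le C\varepsilon_j^\beta\tau_j^{-3}. \tag{8}$$

*Moreover, the expansions on levels $0,\dots,J$ contribute at most*
$$(1-\beta)\ell_J+3\log(1/\tau_J)+C \tag{9}$$
*to $\mathcal W_J$.*

*Proof* We first construct a merit function. Let $a_k$ be the tolerance of iteration $k$. Let $a_k^-$ be the tolerance of the last accepted iteration before $k$, or $\varepsilon_0$ if there is none. By A4 and the nesting of the spaces, $\delta_k(x_k)\le Ca_k^-$.

If iteration $k$ is accepted, then $\delta_k(x_k^+)\le\kappa a_k$ and $a_{k+1}^-=a_k$. Hence A2 and M2 give a constant $C_1$ with

$$F(x_{k+1})+C_1(a_{k+1}^-)^2\le F(x_k)+C_1(a_k^-)^2-\kappa_{\rm fcd}a_k\|s_k\|+2C_1a_k^2. \tag{10}$$

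The ratio $\mu_k:=\Delta_k/a_k$ changes only at expansions, where it grows by the factor $1/\tau_j\ge1/\tau_0$. At an expansion with $\mu_k\ge4C_1/\kappa_{\rm fcd}$, the last term of (10) is at most $\frac12\kappa_{\rm fcd}a_k\|s_k\|$.

Let $\mathcal E$ consist of the level steps and the remaining expansions. There are at most $C$ such expansions, so $\sum_{i\in\mathcal E,\,i\ge k}a_i^2\le Ca_k^2$. Define
$$\Phi_k:=F(x_k)+C_1(a_k^-)^2+2C_1\sum_{i\in\mathcal E,\,i\ge k}a_i^2.$$
Then, for every $k$,

$$\Phi_{k+1}\le\Phi_k-\tfrac12\kappa_{\rm fcd}a_k\|x_{k+1}-x_k\|,\qquad 0\le\Phi_k-F(x_k)\le C(a_k^-)^2. \tag{11}$$

In particular, $\Phi_k$ and $F(x_k)$ have a common finite limit $\Phi_\infty$. Theorem 1 and P4 provide an accumulation point $\bar x$ of $\{z_j\}$. For any such point, lower semicontinuity gives $\bar x\in D$ and $F(\bar x)\le\Phi_\infty$. Continuity of $h$ shows that $\bar x$ is critical.

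Next, let $\Lambda_j$ be the sum of $\|x_{k+1}-x_k\|$ over level $j$. For $j\ge1$, this level starts at $z_{j-1}$. If (4) applies at $z_{j-1}$, then Theorem 1 and (11) give

$$\Lambda_j\le C\varepsilon_{j-1}^{1+\beta}/\varepsilon_j\le Cb_j,\qquad b_j:=\varepsilon_j^\beta\tau_j^{-2}. \tag{12}$$

By A1, $b_{j+1}/b_j=\tau_j^{\beta+o(1)}\le\tau_0^{\beta/2}$ for large $j$. Thus $\sum_{i\ge j}b_i\le Cb_j\to0$.

Choose a large $j$ for which $z_{j-1}$ is close to $\bar x$. By induction, (12) keeps all later $z_i$ in the region where (4) applies. After enlarging $C$ to cover the earlier levels, $\Lambda_j\le Cb_j$ for all $j$. Consequently $x_k\to\bar x$, and $\|x_k-\bar x\|\le Cb_j$ on level $j$.

It remains to bound the radius. Let iteration $k$ be on level $j$. Either $\mu_k=\mu_1$, or there is a last expansion $i<k$, on a level $j'\le j$. In the second case,
$$\mu_k=\frac{\|s_i\|}{\varepsilon_{j'}\tau_{j'}}\le C\varepsilon_{j'}^{\beta-1}\tau_{j'}^{-3}\le C\varepsilon_j^{\beta-1}\tau_j^{-3}.$$
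The final bound holds in the first case too. This proves (8), whose right side tends to zero by (6).

Finally, an expansion contributes $\log(1/\rho_j)\le\log(1/\tau_j)$ to the work, and $\log(1/\tau_j)$ is the increase of $\log\mu_k$. The bound on $\mu_k$ at the last iteration of level $J$ gives (9). □

We now count the other iterations. A sweep improves the approximation of just one vector $w(x_k^+)$, and this vector changes with $k$. However, if all these vectors are nearly combinations of a few fixed ones, then every sweep reduces the same determinant.

From here on, $Y$ carries the norm induced by $T(\bar x)$. This changes only the constants in our assumptions.

**Lemma 6** *Let $F$ have exponent $\beta$ at $\bar x$. There is $\lambda_0\in(0,1/2]$, and for each $\lambda\in(0,\lambda_0]$ a level $j_\lambda$, with the following property. Let $J\ge j_0\ge j_\lambda$ and $c_1,\dots,c_M\in Y$. Suppose that every iteration $k$ on a level $j\in[j_0,J]$ admits $v_k\in\mathbb R^M$ and $e_k\in Y$ with*

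$$w(x_k^+)=w(\bar x)+\sum_{i=1}^Mv_{k,i}c_i+e_k,\qquad \|v_k\|_2,\ \|e_k\|\le\eta_j:=\lambda^2\tau_j^2\varepsilon_j. \tag{13}$$

*Then*

$$\mathcal W_J-\mathcal W_{j_0-1}\le(1+C\lambda)\Big[(2-\beta)\ell_J+\sum_{i=1}^M\log(1+\|c_i\|)+C\log\frac1{\lambda\tau_J}\Big], \tag{14}$$

*where $C$ is independent of $M$ and the $c_i$. If $T$ is constant, one may take $j_\lambda=0$.*

*Proof* Since $T(x_k^+)\to T(\bar x)$, A5 allows us to choose $j_\lambda$ so that
$$\delta_{k+1}(x_k^+)\le(1+\lambda)\rho_j\delta_k(x_k^+)$$
on all levels $j\ge j_\lambda$.

Put $\theta_j:=\lambda\tau_j\varepsilon_j$, so that $\eta_j=\lambda\tau_j\theta_j$. For an iteration $k$ on level $j$, define a Euclidean norm on $\mathbb R\times\mathbb R^M$ by

$$|(t,v)|_k^2:=\operatorname{dist}\Big(t\,w(\bar x)+\sum_iv_ic_i,\ V_k\Big)^2+\theta_j^2t^2+\|v\|_2^2.$$

Let $\Gamma_k$ be its Gram matrix. The spaces increase and $\theta_j$ decreases, so $0\prec\Gamma_{k+1}\preceq\Gamma_k$.

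Consider a null step or a level step $k$ on a level $j\in[j_0,J]$. Write
$$y=(1,v_k),\qquad \delta=\delta_k(x_k^+),\qquad \zeta=(\delta^2+\theta_j^2)^{1/2},$$
and let $j'$ be the level of iteration $k+1$. Note that $\eta_j\le\lambda\rho_j\zeta$. By (13) and the triangle inequality,

$$|y|_k\ge\zeta-\eta_j\ge(1-\lambda)\zeta,\qquad |y|_{k+1}\le\big((1+\lambda)^2\rho_j^2\delta^2+\theta_{j'}^2\big)^{1/2}+2\eta_j.$$

At a level step, $\theta_{j'}=\tau_{j+1}\theta_j\le\rho_j\theta_j$. At a null step, A4 gives $\varepsilon_j\le\kappa\delta$, so $\theta_{j'}=\theta_j\le\kappa\lambda\rho_j\delta$. In both cases,

$$|y|_{k+1}\le\big(1+(3+\kappa)\lambda\big)\rho_j\zeta\le e^{C\lambda}\rho_j|y|_k.$$

All eigenvalues of $\Gamma_k^{-1}\Gamma_{k+1}$ lie in $(0,1]$, and the smallest is at most $|y|_{k+1}^2/|y|_k^2$. Therefore

$$\det\Gamma_{k+1}\le e^{2C\lambda}\rho_j^2\det\Gamma_k. \tag{15}$$

At an expansion, the determinant does not increase.

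At the start of level $j_0$, Hadamard's inequality bounds the determinant by $(1+\|w(\bar x)\|^2)\prod_i(1+\|c_i\|^2)$. At the start of level $J+1$, the determinant is at least $\theta_{J+1}^2$, where $\theta_{J+1}=\lambda\tau_{J+1}\tau_J\varepsilon_J$. Taking logarithms in (15), summing, and using A1 gives

$$\sum\big(\log(1/\rho_j)-C\lambda\big)\le\ell_J+\sum_i\log(1+\|c_i\|)+C\log\frac1{\lambda\tau_J}.$$

The sum on the left runs over the null and level steps on levels $j_0,\dots,J$. Since $\log(1/\rho_j)\ge\log(1/\bar\rho)>0$, for small $\lambda_0$ the terms $C\lambda$ can be absorbed into a factor $1+C\lambda$. Adding (9) proves (14). □

We can now state the main result. With $t_+:=\max\{t,0\}$, define

$$R(d,\beta):=\sum_{\alpha\in\mathbb N_0^d}(1-|\alpha|\beta)_+ .$$

This sum is finite, and $R(d,1)=1$ for every $d$.

**Theorem 3** *Let $\bar x$ be as in Theorem 2, and let $F$ have exponent $\beta$ at $\bar x$.*

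1. *Suppose $\beta=1$. Suppose also that either $\inf_j\tau_j>0$, or that $n(t)\le\kappa t^{-\sigma}$ and $\log(1/\tau_j)=o(\log j)$. Then*
$$\limsup_{J\to\infty}\mathcal W_J/\ell_J\le1.$$
2. *Suppose $d=\dim X<\infty$ and $w$ is $C^\infty$ on a neighborhood of $\bar x$. Then*
$$\limsup_{J\to\infty}\mathcal W_J/\ell_J\le R(d,\beta)+1-\beta.$$

*Proof* Fix $\lambda\in(0,\lambda_0]$. In each case we verify (13) with $j_0$ independent of $J$.

*Case 1.* By (8), $\|x_k^+-\bar x\|\le C_0\varepsilon_j\tau_j^{-3}$. Let $B>0$ bound the norms of the elements of $\mathcal S$, and put $t_J:=\lambda^2\tau_J^5/C_0$.

Take a subspace of dimension $M=n(t_J)$ that approximates $\mathcal S$ within $t_J$. Let $c_1,\dots,c_M$ be an orthogonal basis of it with $\|c_i\|=B/t_J$. Projecting $w(x_k^+)-w(\bar x)$ onto this subspace gives the decomposition in (13), with
$$\|v_k\|_2,\ \|e_k\|\le t_J\|x_k^+-\bar x\|\le\eta_j\qquad(j\le J).$$
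Thus, with $j_0=j_\lambda$,

$$\mathcal W_J-\mathcal W_{j_0-1}\le(1+C\lambda)\Big[\ell_J+C\big(1+n(t_J)\big)\log\frac1{\lambda\tau_J}\Big]. \tag{16}$$

Under the first alternative, the last term in brackets is bounded in $J$. Under the second, it is at most $J^{o(1)}$. In both cases it is $o(\ell_J)$ by (6). Divide by $\ell_J$, let $J\to\infty$, and then let $\lambda\to0$.

*Case 2.* Choose an integer $K$ with $(K+1)\beta>1$. Let $e_k$ be the remainder of the degree-$K$ Taylor expansion of $w$ about $\bar x$, evaluated at $x_k^+$. By (8) and (6),
$$\|e_k\|\le C(\varepsilon_j^\beta\tau_j^{-3})^{K+1}\le\eta_j$$
for all $j\ge j_0$, where $j_0\ge j_\lambda$ depends on $\lambda$ but not on $J$.

For $1\le|\alpha|\le K$, set

$$B_\alpha:=C_2\lambda^{-2}\tau_J^{-3K-2}\varepsilon_J^{-(1-|\alpha|\beta)_+},\qquad c_\alpha:=\frac{B_\alpha}{\alpha!}\partial^\alpha w(\bar x),\qquad v_{k,\alpha}:=\frac{(x_k^+-\bar x)^\alpha}{B_\alpha}.$$

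For $j\le J$, we have $\tau_J\le\tau_j$ and $\varepsilon_j^{|\alpha|\beta}\varepsilon_J^{(1-|\alpha|\beta)_+}\le\varepsilon_j$. Hence (8) gives $|v_{k,\alpha}|\le(C/C_2)\eta_j$, and (13) holds if $C_2$ is large. By (6),
$$\sum_{1\le|\alpha|\le K}\log(1+\|c_\alpha\|)\le\big(R(d,\beta)-1+o(1)\big)\ell_J.$$
Insert this into (14) and pass to the limits as in Case 1. □

We next translate Theorem 3 into solver steps. Let $N(\varepsilon)$ count the solver steps up to the end of the first level with $\varepsilon_J\le\varepsilon$. By Theorem 1 and (5), the criticality measure and the state and adjoint errors at $z_J$ are all $O(\varepsilon)$.

**Corollary 1** *Consider the Galerkin setting under P1, P3 and P4, and let $\bar x$ be as in Theorem 2.*

*(a) In the setting of Lemma 5(b), suppose one solver step reduces the energy error by a factor $q$. Use one step per sweep and $\tau_j\equiv\tau\le q$. If $F$ has exponent $1$ at $\bar x$, then*
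$$N(\varepsilon)\le(1+o(1))N_{\rm sim}(\varepsilon),\qquad \limsup_{k\to\infty}\|x_k-\bar x\|^{1/k}\le q.$$

*For the remaining parts, suppose $\nu$ solver steps reduce the error by a factor $C_sq^\nu$, where $C_s\ge1$. On level $j$, use $\nu_j$ steps per sweep and $\tau_j=q^{\nu_j}$. Assume that $\nu_j$ is nondecreasing, $\nu_j\to\infty$, $\nu_{j+1}/\nu_j\to1$ and $C_*C_sq^{\nu_0}<1$.*

*(b) If $F$ has exponent $1$ at $\bar x$, $n(t)\le\kappa t^{-\sigma}$ and $\nu_j=o(\log j)$, then*
$$N(\varepsilon)\le(1+o(1))N_{\rm sim}(\varepsilon).$$

*(c) Suppose $d=\dim X<\infty$, $E$ and $H$ are analytic, and $\phi$ is semialgebraic and continuous on the compact set $D$. Then P3 and P4 are automatic, $F$ has some exponent $\beta$ at $\bar x$, and*
$$N(\varepsilon)\le\big(R(d,\beta)+1-\beta+o(1)\big)N_{\rm sim}(\varepsilon).$$

*In (b) and (c), $\|x_k-\bar x\|^{1/k}\to0$. In (c), the choice $\nu_j=\nu_0+j^2$ requires only $O(\log^{1/3}(1/\varepsilon))$ iterations.*

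*Proof* By (6), $\ell_J=(1+o(1))\log(1/\varepsilon)$.

In (a), Lemma 5(b) and Theorem 3 give $\sum_{j\le J}I_j\le(1+o(1))\ell_J/\log(1/\rho)$ for every $\rho\in(q,1)$. The iterates do not depend on $\rho$, so we may let $\rho\downarrow q$. The rate for $x_k$ follows from (8).

In (b) and (c), Lemma 5(a) gives A4 and A5 with $\rho_j=C_*C_sq^{\nu_j}$. Since $\log(1/\rho_j)=(1+o(1))\nu_j\log(1/q)$, we have
$$N(\varepsilon)=(1+o(1))\,\mathcal W_J/\log(1/q).$$
In (c), $w$ and $f$ are analytic by the implicit function theorem, so Lemma 2(b) applies. Both bounds now follow from Theorem 3.

Because $\rho_j\to0$, an iteration $k$ on level $j$ satisfies $k=o(\mathcal W_j)=o(\ell_j)$. Together with (6) and (8), this gives r-superlinear convergence.

If $\nu_j=\nu_0+j^2$, then $\ell_J$ and $\mathcal W_J$ are of order $J^3$. The levels in $(J/2,J]$ therefore contain $O(J)$ iterations. Summing over dyadic ranges proves the last claim. □

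For this last choice, orthogonalizing the new basis vectors costs $O(\log^{2/3}(1/\varepsilon))$ vector operations. This is of lower order than the number of solver steps.

Under a global inequality, the bound becomes nonasymptotic. It is then uniform over any family of discretizations for which the listed constants are uniform.

**Corollary 2** *Suppose that $T\equiv I$, $\tau_j\equiv\tau$, $\rho_j\equiv\rho$, $n(t)\le\kappa t^{-\sigma}$, and $F-\inf F\le\kappa\psi^2$ on $D$. Then, whenever $\ell_J\ge2$,*

$$\sum_{j=0}^JI_j\le\frac{\ell_J}{\log(1/\rho)}+C\,\ell_J^{2\sigma/(2\sigma+1)}\log\ell_J.$$

*The constant depends only on $\kappa$, $\kappa_{\rm fcd}$, $\sigma$, $\tau$, $\rho$, $\varepsilon_0$, $\Delta_1$, and on bounds for $w(D)$, $\mathcal S$ and $F(x_1)-\inf F$.*

*Proof* Here $F(\bar x)=\inf F$, and (4) holds on all of $D$ with $\beta=1$. Thus (12) holds for every $j\ge1$, and (11) bounds $\Lambda_0$. The constants in Theorem 2 and Lemma 6 therefore depend only on the listed quantities. Apply (16) with $j_0=0$ and $\lambda=\lambda_0\ell_J^{-1/(2\sigma+1)}$. □

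Our final result shows that, under our assumptions, the factor $1$ in Theorem 3 is exact. It also shows that the bound at degenerate points in one variable is sharp up to the term $1-\beta$. This is a statement about Algorithm 1, not a lower bound for all methods.

**Proposition 1** *For every odd $M\ge1$ and every $\rho\in(0,1)$, there is an instance with $X=\mathbb R$, exponent $\beta=1/M$ and $\tau_j=\rho_j=\rho$, for which*
$$\mathcal W_J\ge R(1,\beta)\,\ell_J-C,\qquad R(1,\beta)=\frac{M+1}2.$$

*Proof* Let $\phi$ be the indicator function of $[-1,1]$, and let $f_k=f=x^{M+1}/(M+1)$. Take $r=1$, $x_1=1$ and $\varepsilon_j=\rho^j$. Then $\psi(x)=|x|^M$, so $F$ has exponent $\beta$ at $0$. The trial points $x_k^+=\max\{\varepsilon_j^\beta,\,x_k-\Delta_k\}$ satisfy A2 and A3 with $\kappa_{\rm fcd}=1$, and they give $z_j=\varepsilon_j^\beta$.

Let $Y$ be infinite-dimensional and $w(x)=\sum_{i=0}^{M-1}x^ic_i$, with orthonormal $c_i$. Set $V_1=\{0\}$ and $\xi_k=\delta_k(x_k^+)$. Let $g_k$ be the normalized component of $w(x_k^+)$ orthogonal to $V_k$. Let $g_k'$ be a unit vector orthogonal to $V_k$ and to all $c_i$. Obtain $V_{k+1}$ by adding the vector $\sqrt{1-\rho^2}\,g_k+\rho g_k'$ to $V_k$.

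Let $\Gamma_k$ be the Gram matrix of $v\mapsto\operatorname{dist}(\sum_iv_ic_i,V_k)^2$. With $y=((x_k^+)^i)_{i=0}^{M-1}$, we have
$$\Gamma_1=I,\qquad \Gamma_{k+1}=\Gamma_k-(1-\rho^2)\frac{\Gamma_kyy^\top\Gamma_k}{y^\top\Gamma_ky}.$$
By induction $\Gamma_k\succ0$, so $g_k$ is well defined. Moreover, A5 holds with equality, and $\det\Gamma_{k+1}=\rho^{2k}$.

Let iteration $k$ end level $J\ge M$. Then $\delta_{k+1}(z_j)\le\varepsilon_j$ for all $j\le J$. The Vandermonde matrix $Z$ of $z_{J-M+1},\dots,z_J$ satisfies $|\det Z|=c\,\varepsilon_J^{(M-1)/2}$, with $c>0$ independent of $J$. Hadamard's inequality for $Z^\top\Gamma_{k+1}Z$ gives
$$\rho^k|\det Z|\le C\varepsilon_J^M.$$
Hence $\mathcal W_J=k\log(1/\rho)\ge\frac{M+1}2\ell_J-C$. □
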